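# The Optimal Time–Regret Tradeoff for Online Learning from Mistake-Bound and Offline Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weights competes with $N$ hypotheses on arbitrary data, in time linear in $N$. We determine how much of this time can be saved when two easier problems can already be solved for the class: offline empirical risk minimization (ERM), and noiseless online learning with at most $M$ mistakes. For every fixed integer $r$, we give an algorithm with running time $N^{1/r}\,\mathrm{poly}(T)$ and regret $\tilde O(\sqrt{TM^r})$ over $T$ rounds. A matching oracle lower bound shows that the optimal power of $M$ jumps at the budgets $N^{1/2},N^{1/3},\dots$. For $\log^4N\le M\le N$, the cost of reaching a small constant average regret is $\exp(\Theta(\sqrt{\log N\log M}))$. So agnostic online learning reduces to the two easier problems in subexponential time, and no black-box reduction runs in polynomial time. The algorithm also handles contextual semi-bandits with adversarial contexts, and individually fair learning with one-sided feedback. There it bounds both regret and fairness violations at a $\sqrt T$ rate, without a separator set.

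## 1 Introduction

A lender finds out whether an applicant repays only by granting the loan. The applicants need not follow any distribution, and the lender is expected to treat similar applicants similarly. Bechavod and Roth (2022) model this as online learning with one-sided feedback, in which panels of auditors report unfairly treated pairs. They give two algorithms. The first bounds regret and violations by $O(T^{4/5})$, but keeps a weight for every hypothesis. The second uses an ERM oracle and obtains $\tilde O(T^{41/45})$, but needs a small *separator set*: a known set of points that tells all hypotheses apart. They observe that both restrictions come from contextual bandits, and ask for more efficient algorithms.

The difficulty is already present in plain classification with visible labels. An optimization oracle alone leaves a running time polynomial in the number $N$ of hypotheses (Hazan and Koren, 2016). Even on noiseless data, a learner with only an ERM oracle can be forced to make exponentially more mistakes than necessary (Attias et al., 2025).

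This suggests separating two sources of difficulty. An ERM oracle handles noise when the data are given offline. A mistake-bound learner handles sequential data when there is no noise. If we have both, how hard is it to handle data that are noisy and sequential? Known reductions that retain $\sqrt T$ regret enumerate either the possible locations of the mistakes or all labelings of the data. We show that enumeration can be avoided, and we determine the price.

### 1.1 Overview of Results

Our main result is the following tradeoff. The model is given in Section 2.

**Theorem 1.1.** *Consider online binary classification with one individual per round, under either full or one-sided feedback. The class has at most $N$ hypotheses, and is accessed through an ERM oracle and a learner with mistake bound $M$. For all sufficiently large $N$:*

1. *Fix $\kappa\in(0,1)$ with $1/\kappa$ not an integer, and let $r=\lceil1/\kappa\rceil$. There is $c=c(\kappa)>0$ such that, for $2^r\le T\le N^c$ and $M\ge\log^2N$, the minimax expected regret with $N^\kappa$ oracle calls is*
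$$\min\{T,\sqrt{TM^r}\}$$
*up to a factor of $(\log N)^{O(r)}$.*
2. *Let $\log^4N\le M\le N$. Let $q$ be the least number such that some learner, for some horizon $T\le q$, guarantees expected regret at most $T/400$ with at most $q$ oracle calls. Then*
$$q=\exp\Big(\Theta\big(\sqrt{\log N\cdot\log M}\big)\Big).$$

*The upper bounds hold for total running time. The lower bounds allow unlimited computation between calls.*

For example, suppose hypotheses have $s$-bit descriptions and $M$ is polynomial in $s$. Then the cost drops from $2^{\Theta(s)}$ to $2^{O(\sqrt{s\log s})}$, and no black-box reduction does better in general.

The upper bound comes from simulating the basic inequality of exponential weights, with $\ln N$ replaced by roughly $M^r$ (Section 3). Because we simulate the inequality itself, the $\sqrt T$ rate carries over to semi-bandit feedback and to fairness reports (Section 4). As a consequence, every class of finite Littlestone dimension can be learned fairly from one-sided feedback with an ERM oracle alone, in time bounded by one fixed polynomial (Corollary 4.4). Section 5 proves the lower bound and completes the proof of Theorem 1.1.

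### 1.2 Related Work

Two lines of research are relevant. The first is individual fairness, introduced by Dwork et al. (2012) and studied with auditor feedback by Gillen et al. (2018) and Bechavod et al. (2020). Bechavod and Roth (2022) added panels and the one-sided feedback of Helmbold et al. (2000). Bechavod (2024) improved their oracle-efficient bounds to $T^{2/3}$ regret with $T^{5/6}$ violations, again building on the separator-based algorithm of Syrgkanis et al. (2016). Separator-based bounds are polynomial in the size of the separator, so they can be better than ours in their dependence on the class.

The second is online learning from offline oracles. Hazan and Koren (2016) show that learning with $N$ experts and an optimization oracle takes time $\tilde\Theta(\sqrt N)$. Efficient algorithms are known for i.i.d. or smoothed contexts (Buzaglo and Hazan, 2026; Voitovych et al., 2026). For sampleable i.i.d. contexts, $\sqrt T$ regret is attainable even with bandit feedback (Banihashem and Hajiaghayi, 2026). For adversarial contexts, Assos et al. (2023) and Kozachinskiy and Steifer (2024) build mistake-bound learners from an ERM oracle.

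Closest to our work are the reductions from agnostic to noiseless online learning. Ben-David et al. (2009) use $T^M$ experts. Attias et al. (2026) use a consistency oracle to keep only the realizable labelings, which corresponds to our case $r=1$. They also trade calls for regret, at the cost of a worse exponent of $T$: for VC dimension $v$, they obtain a rate of $T^{1-c/2}$ from $O(T^{1+cv})$ calls.

Several of our ingredients are borrowed. The tree of mistakes comes from Ben-David et al. (2009). The idea that successful candidates are either few enough to list or common enough to sample appears in Awerbuch et al. (1996) and Hazan and Koren (2016). We aggregate predictions as for sleeping experts (Freund et al., 1997), and estimate losses by implicit exploration (Kocák et al., 2014; Neu, 2015). The lower bound uses an $\varepsilon$-net argument in the style of Haussler and Welzl (1987), and hides future points at random locations, as Attias et al. (2025) do.

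## 2 Preliminaries

Let $\mathcal H$ be a class of hypotheses $h:\mathcal X\to\{0,1\}$. A policy is a distribution $\pi\in\Delta\mathcal H$, and $\pi(x)=\Pr_{h\sim\pi}[h(x)=1]$. Each of $T$ rounds brings a tuple $\bar x^t\in\mathcal X^k$, so there are $n=kT$ contexts in all. Hypotheses and policies act on tuples coordinatewise. We write $A^t=\{h(\bar x^t):h\in\mathcal H\}\subseteq\{0,1\}^k$.

Throughout, $N$ is a known upper bound on the number of labelings that $\mathcal H$ induces on the contexts of any run. One may take $N=|\mathcal H|$. By Sauer's lemma, one may also take $N=(n+1)^v$, where $v$ is the VC dimension.

### 2.1 Access to the Class

**Definition 2.1 (ERM oracle).** Given finitely many pairs $(x_i,c_i)\in\mathcal X\times\mathbb R$, the oracle $\mathsf{ERM}$ returns an $h\in\mathcal H$ that maximizes $\sum_ic_ih(x_i)$. Ties are broken by an arbitrary fixed rule.

**Definition 2.2 (Mistake-bound learner).** The oracle $\mathsf{MB}$ is a deterministic map from a labeled sequence and a new point to a prediction. It has mistake bound $M\ge1$ if it errs at most $M$ times along every *realizable* sequence, that is, every sequence labeled by some $h\in\mathcal H$.

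The learner knows $N$, $M$ and $T$, and may evaluate the hypotheses returned to it. It has no other access to $\mathcal H$. Oracle calls, evaluations and real arithmetic take unit time.

### 2.2 Individual Fairness with One-Sided Feedback

We use the auditing model of Bechavod and Roth (2022). Fix $\alpha,\gamma\in(0,1]$.

**Definition 2.3 (Panel).** A panel consists of $m$ auditors with unknown symmetric functions $d^1,\dots,d^m:\mathcal X^2\to[0,1]$. A policy $\pi$ has an $(\alpha,\gamma)$-violation on $(x,x')$ if $\pi(x)-\pi(x')>d^i(x,x')+\alpha$ for at least $\gamma m$ indices $i$.

> **Algorithm 1: Individually fair learning with one-sided feedback**
>
> For $t=1,\dots,T$:
> 1. The environment adaptively chooses individuals $\bar x^t$, labels $\bar y^t\in\{0,1\}^k$ and a panel.
> 2. The learner sees $\bar x^t$ and chooses $\pi^t\in\Delta\mathcal H$.
> 3. If $\pi^t$ has an $(\alpha,\gamma)$-violation on a pair from $\bar x^t$, the panel reports one such pair.
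> 4. The learner predicts with $h^t\sim\pi^t$, and sees the labels of the individuals predicted $1$.

Let $\mathrm{Error}^t(\pi)$ be the expected number of errors of $\pi$ in round $t$. The regret against $U\subseteq\Delta\mathcal H$ is
$$\sum_t\mathrm{Error}^t(\pi^t)-\inf_{\pi\in U}\sum_t\mathrm{Error}^t(\pi).$$
Let $Q_{\alpha,\gamma}$ be the set of policies with no $(\alpha,\gamma)$-violation in any round. In Theorem 1.1 there are no panels, and $U=\Delta\mathcal H$.

Our learner chooses $\pi^t$ after seeing the individuals, whereas Bechavod and Roth choose it before. The next lemma, proved in Appendix A, explains the change.

**Lemma 2.4.** *Suppose that, before each round, a learner must commit to a mixture of hypotheses that $\mathsf{ERM}$ returned on previously seen points. For all $M,T\ge1$, there is a realizable instance with $k=1$ and mistake bound $M$ on which its expected error is at least $T^{M/(M+1)}/(4M)$.*

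## 3 Simulating Exponential Weights

Consider the following game. In round $t$, the algorithm sees $\bar x^t$ and outputs a distribution $p^t$ on $A^t$. An adaptive adversary then reveals an admissible score $w^t$.

**Definition 3.1 (Admissible score).** An affine function $w^t(a)=c_0+\sum_{i=1}^kc_ia_i$ is admissible if its coefficients lie in $[-1,1]$, it is at most $1$ on $A^t$, and $\mathbb E_{a\sim p^t}\,e^{w^t(a)}\le1$.

Exponential weights guarantees $\sum_tw^t(h(\bar x^t))\le\ln|\mathcal H|$ for all $h$, because its total weight never increases. We prove an inequality of the same form.

Only $n$ contexts arrive, so we may assume $M\le n$. For an integer $1\le r\le n$, set
$$B=8n\lceil N^{1/r}\rceil,\qquad J=\lceil B\ln(8M)\rceil,\qquad K=(M+1)r^2J,\qquad\theta=\ln(3K),$$
$$D=(\theta+2)\binom{M+r+1}{r}=O\big((M+2)^r\log(2nN^{1/r})\big).\tag{1}$$

**Theorem 3.2.** *For every $\delta\in(0,1)$, there is an algorithm for which, with probability at least $1-\delta$,*
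$$\sum_{t=1}^Tw^t(h(\bar x^t))\le D\qquad\text{for all }h\in\mathcal H.$$
*Its total running time is $N^{1/r}\,\mathrm{poly}(n,\log(1/\delta))$, where the polynomial does not depend on $r$, $M$ or $\mathcal H$.*

**High-level proof idea.** The mistakes of $\mathsf{MB}$ arrange the hypotheses in a tree of depth $M$. If some hypothesis collects a large score, we want to reach a node on which $\mathsf{MB}$ is about to score well. The ERM oracle reveals which subtrees have scored well so far. If there are few, we keep them all, and give up the score already collected. If there are many, a sparse random sample contains one of them in advance. Each sampling step shrinks the surviving class by a factor of $B$ in expectation, so the second case occurs fewer than $r$ times. The binomial coefficient in (1) accounts for the possible orders of the two cases.

### 3.1 The Tree of Mistakes

In this subsection and the next, fix the entire sequence of contexts and scores, with $w^t\le1$ on $A^t$. Order the $n$ contexts by arrival, and identify each hypothesis with its labeling in $\{0,1\}^n$. For a labeling $f$ defined through round $t$, let $W(f;s,t)$ be its total score in rounds $s+1,\dots,t$.

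A *node* $\nu$ is a realizable labeling of the first $|\nu|$ contexts that either is empty or ends with a mistake of $\mathsf{MB}$. Its *depth* is the number of mistakes along it, which is at most $M$. Let $V_\nu$ be the set of hypotheses that extend $\nu$, and let $t(\nu)$ be the round of its last position.

The *children* of $\nu$ are the nodes that extend it and have depth larger by one. They have distinct lengths, so there are at most $n$ of them. Their sets $V_{\nu'}$ are disjoint subsets of $V_\nu$. The *expert* $f_\nu$ extends $\nu$ by feeding $\mathsf{MB}$ its own predictions. It is defined for as long as the resulting labeling is realizable.

**Definition 3.3 (Task).** A task is a pair $(\nu,s)$ with $s\ge t(\nu)$, where $t(\emptyset)=0$.

- It *reaches* $g\ge0$ if $\max_{h\in V_\nu}W(h;s,t)\ge g$ for some $t\ge s$. The least such $t$ is the time at which it reaches $g$.
- It *wins* if, for some $t$, the expert $f_\nu$ is defined through round $t$ and $W(f_\nu;s,t)\ge\theta$.
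- Its *children* are the tasks $(\nu',\max\{s,t(\nu')\})$, where $\nu'$ is a child of $\nu$.

**Lemma 3.4.** *Let $g_1,g_2\ge0$. Suppose $(\nu,s)$ reaches $g_1+g_2+\theta+2$ and does not win. Then some child $(\nu',s')$ reaches $g_1$ at a time $s''$ such that $(\nu',s'')$ reaches $g_2$.*

*Proof.* Take $h\in V_\nu$ and $t$ with $W(h;s,t)\ge g_1+g_2+\theta+2$. The task does not win, so $h$ contradicts $\mathsf{MB}$ at some position after $|\nu|$, by the end of round $t$. The first such position gives a child $(\nu',s')$ with $h\in V_{\nu'}$ and $s'\le t$.

If $s'>s$, then $h$ agrees with $f_\nu$ through round $s'-1$, and so $W(h;s,s')\le\theta+1$. This also holds if $s'=s$. Hence $W(h;s',t)\ge g_1+g_2+1$, and the child reaches $g_1$ at a time $s''\le t$. Since $s''$ is minimal and each round adds at most $1$, we have $W(h;s',s'')\le g_1+1$. Therefore $W(h;s'',t)\ge g_2$. ∎

### 3.2 A Small Pool of Experts

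For $i\ge-1$ and $j\ge0$, define
$$g(i,j)=(\theta+2)\left[\binom{i+j+1}{j}-1\right].$$
Pascal's rule and monotonicity in $i$ give, for $i\ge0$ and $j\ge1$,
$$g(i,j)\ge g(i-1,j-1)+g(i-1,j)+\theta+2.\tag{2}$$

We maintain lists $\mathcal B_{i,j}$ of tasks, for $0\le i\le M$ and $0\le j\le r$. The index $i$ counts remaining mistakes, and $j$ counts remaining sampling steps. A *seed* $\omega$ assigns an independent uniform *ticket* in $[B]$ to each position of each list. Children of different list entries are treated as distinct.

> **Algorithm 2: Pool$(\omega)$**
>
> Start with $\mathcal B_{M,r}=\{(\emptyset,0)\}$ and all other lists empty.
>
> At the end of round $t$, go through $i=M,\dots,1$ and $j=1,\dots,r$. For each child $(\nu',s')$ with $s'\le t$ of each task in $\mathcal B_{i,j}$, in a fixed order:
> 1. **Sample.** If $s'=t$ and the parent's ticket equals $|\nu'|$, append $(\nu',t)$ to $\mathcal B_{i-1,j-1}$.
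> 2. **Promote.** If the child reaches $g(i-1,j-1)$ at time $t$, and fewer than $J$ children have been promoted from $\mathcal B_{i,j}$, append $(\nu',t)$ to $\mathcal B_{i-1,j}$.
>
> The *pool* consists of the tasks in the lists with $j\ge1$.

A task $(\nu,s)$ enters a list at the end of round $s$, using no later data. Tasks in $\mathcal B_{i,j}$ have depth $M-i$, and this list depends only on tickets of lists with a larger first index.

Each task has at most one sampled child. Thus $|\mathcal B_{i-1,j}|\le J+|\mathcal B_{i,j+1}|$, where $\mathcal B_{i,r+1}$ is empty. It follows that $|\mathcal B_{i,j}|\le(r-j+1)J$, so the pool has at most $K$ tasks.

**Lemma 3.5.** *If $W(h;0,T)\ge g(M,r)$ for some $h$, then with probability at least $3/4$ over $\omega$, some task in the pool wins.*

*Proof.* We first show that the lists with $j=0$ are usually empty. Let $\phi_{i,j}$ be the expectation of $\sum_{(\nu,s)\in\mathcal B_{i,j}}|V_\nu|$ at the end of the run. The children of a task have disjoint sets, and each is sampled with probability $1/B$. Hence
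$$\phi_{i-1,j}\le\phi_{i,j}+\phi_{i,j+1}/B,\qquad\text{and so}\qquad\phi_{i,j}\le N\binom{M-i}{r-j}B^{-(r-j)}.$$
Lists with $j=0$ receive only sampled tasks, and every $V_\nu$ is nonempty. So the probability that one of these lists is nonempty is at most
$$\sum_{i=1}^M\frac{\phi_{i,1}}{B}\le NB^{-r}\binom Mr\le N(M/B)^r\le\frac18.$$

Call a task in $\mathcal B_{i,j}$ *promising at level $i$* if it reaches $g(i,j)$. The root is promising at level $M$. Condition on the tickets of levels above $i$, and suppose that some $\mathcal B_{i,j}$ with $j\ge1$ contains a promising task that does not win. Fix one such task.

By (2) and Lemma 3.4, it has a child that reaches $g(i-1,j-1)$ and, when restarted at that time, reaches $g(i-1,j)$. In particular $i\ge1$, since nodes of depth $M$ have no children. Let $E$ be the set of all children of tasks in $\mathcal B_{i,j}$ that reach $g(i-1,j-1)$. The conditioning determines $E$. There are two cases.

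1. If $|E|\le J$, every member of $E$ is promoted. The child above then gives a promising task in $\mathcal B_{i-1,j}$.
2. If $|E|>J$, any sampled member of $E$ is a promising task in $\mathcal B_{i-1,j-1}$. If the $a$-th task has $e_a$ children in $E$, the probability that none is sampled is $\prod_a(1-e_a/B)\le e^{-J/B}\le1/(8M)$.

Outside an event of probability $1/8+M/(8M)=1/4$, all lists with $j=0$ are empty and none of these steps fails. Then a promising task at level $i$ yields either a winning task or a promising task at level $i-1$. At level $0$ only the first outcome is possible. ∎

### 3.3 From Pools to Distributions

Lemma 3.5 concerns a fixed sequence, but the scores react to our choices. We therefore average over seeds, and draw new seeds in every round.

First, round each coefficient of $w^t$ down to a multiple of $1/(2n)$. This preserves admissibility, and lowers any total score by at most $(k+1)T/(2n)\le1$. The rounded scores belong to a fixed set $\mathcal W$ of size $(4n+1)^{k+1}$. For the rest of this section, $w^t$ denotes the rounded score.

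For each seed $\omega$, keep $K$ accounts, each with initial balance $1$. A task receives its own account when it enters the pool. Task $(\nu,s)$ is *active* in round $t>s$ if $f_\nu$ is defined through round $t$. Its prediction is then some $a\in A^t$, and its balance is multiplied by $e^{w^t(a)}$.

Let $Z_t(\omega)$ be the sum of all $K$ balances after round $t$. Once this sum is at least $3K$, the seed is *frozen*, and none of its tasks is active again. Let $U^t_\omega(a)$ be the total balance, at the start of round $t$, of the active tasks that predict $a$.

> **Algorithm 3: Simulated exponential weights**
>
> Let $R=\lceil41T^2\ln(T|\mathcal W|/\delta)\rceil$. For $t=1,\dots,T$:
> 1. Observe $\bar x^t$ and draw fresh seeds $\omega_1,\dots,\omega_R$.
> 2. For each seed, replay Algorithm 2 and the accounts on the history.
> 3. Output $p^t$ proportional to $\sum_lU^t_{\omega_l}$. If this sum is zero, output any element of $A^t$.

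*Proof of Theorem 3.2.* For $w\in\mathcal W$ with $w\le1$ on $A^t$, let
$$Y^t_\omega(w)=\sum_{a\in A^t}U^t_\omega(a)\,(e^{w(a)}-1).$$
Then $Z_t(\omega)-Z_{t-1}(\omega)=Y^t_\omega(w^t)$. Since $\sum_aU^t_\omega(a)\le3K$, the variable $Y^t_\omega(w)$ lies in an interval of length $3eK\le9K$.

The seeds of round $t$ are independent of the history and of $\bar x^t$. Apply Hoeffding's inequality, with a union bound over $t$ and $w$. With probability at least $1-\delta$, for all such $t$ and $w$,
$$\mathbb E_\omega Y^t_\omega(w)\le\frac1R\sum_{l=1}^RY^t_{\omega_l}(w)+\frac KT.$$
For $w=w^t$, the average on the right is at most $0$, by admissibility and the choice of $p^t$. Summing over $t$ gives
$$\mathbb E_\omega Z_T(\omega)\le2K.\tag{3}$$
Here the realized sequence is held fixed, and $\omega$ is an independent seed.

Suppose some $h$ has total score at least $g(M,r)$. By Lemma 3.5, at least $3/4$ of the seeds have a winning task. Such a seed either is frozen before the win, or has an account that reaches $e^\theta=3K$ and is frozen then. Either way $Z_T(\omega)\ge3K$. So $\mathbb E_\omega Z_T(\omega)\ge9K/4$, which contradicts (3). After undoing the rounding, every total score is at most $g(M,r)+1\le D$.

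It remains to bound the running time. One ERM call tests whether a labeling is realizable. One call also maximizes $W(h;s,t)$ over $V_\nu$: add weight $\pm(n+1)$ to each context of $\nu$, according to its label. This forces agreement with $\nu$, because the scores of two hypotheses differ by at most $n$.

So the expert and the children of a task are found with $O(n)$ calls, and each child needs one further call per round. A replay takes $O(nTK)$ calls, each of size $O(n)$. There are $RT$ replays, and $K\le N^{1/r}\,\mathrm{poly}(n)$. ∎

Each action in the support of $p^t$ can be realized by a hypothesis with one more call. Thus $p^t$ is induced by an explicit policy $\pi^t\in\Delta\mathcal H$.

## 4 Multi-Criteria No Regret Guarantees

### 4.1 Contextual Combinatorial Semi-Bandits

Suppose every action in $A^t$ has at most $\sigma$ ones, where $1\le\sigma\le k$. The environment adaptively chooses $\bar x^t$ and a hidden loss vector $\ell^t\in[0,1]^k$. The learner chooses $p^t$, with mean $\mu^t$, and draws $a^t\sim p^t$. It suffers $\langle\ell^t,a^t\rangle$ and sees $\ell^t_i$ whenever $a^t_i=1$.

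We also let the environment report a pair $(i,j)$ after seeing $p^t$. For a parameter $\epsilon\in(0,1]$, define
$$\psi^t(a)=\frac\epsilon4\big[(\mu^t_i-\mu^t_j)-(a_i-a_j)\big]-\frac{\epsilon^2}{32}$$
in rounds with a report, and $\psi^t=0$ in the other rounds.

**Theorem 4.1.** *Suppose $\bar D:=D+\ln(4/\delta)\le T$, and let $\eta=\sqrt{\bar D/(\sigma kT)}$. There is a learner with the running time of Theorem 3.2 such that, with probability at least $1-\delta$, every $\pi\in\Delta\mathcal H$ satisfies*
$$\eta\sum_t\langle\ell^t,\mu^t-\pi(\bar x^t)\rangle+\sum_t\psi^t(\pi(\bar x^t))\le9\bar D.\tag{4}$$
*In particular, without reports the regret is at most $9\sqrt{\sigma kT\bar D}$.*

The case $\sigma=1$ includes $k$-armed contextual bandits with adversarial contexts and losses.

*Proof.* Note that $\eta\sigma\le1$. Define
$$\hat\ell^t_i=\frac{\ell^t_ia^t_i}{\mu^t_i+\eta\sigma},\qquad S^t=\sum_i\hat\ell^t_i,\qquad u^t(a)=\eta\langle\hat\ell^t,\mu^t-a\rangle-\frac{\eta^2\sigma}2S^t.$$
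We have $\eta S^t\le1$ and $\eta\langle\hat\ell^t,\mu^t\rangle\le\eta\sigma\le1$. So $u^t\le1$, and its coefficients lie in $[-1,1]$. By Cauchy–Schwarz,
$$\mathbb E_{a\sim p^t}\langle\hat\ell^t,a\rangle^2\le\sigma\sum_i\mu^t_i(\hat\ell^t_i)^2\le\sigma S^t.$$
Together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, this gives $\mathbb E_{p^t}e^{u^t}\le1$. Hence $u^t$ is admissible. The score $\psi^t$ is admissible by Hoeffding's lemma, and $(u^t+\psi^t)/2$ is admissible by convexity.

Run Algorithm 3 on $(u^t+\psi^t)/2$. Since $\langle\ell^t,a^t\rangle=\langle\hat\ell^t,\mu^t\rangle+\eta\sigma S^t$, Theorem 3.2 shows that with probability $1-\delta/4$, for all $h$,
$$\eta\sum_t\big[\langle\ell^t,a^t\rangle-\langle\hat\ell^t,h(\bar x^t)\rangle\big]+\sum_t\psi^t(h(\bar x^t))\le2D+\tfrac32\eta^2\sigma\sum_tS^t.\tag{5}$$
Each of the next three bounds also holds with probability $1-\delta/4$. Expectations are over $a^t$, given the past.

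*(i) For all $h$, $\ \eta\sum_t\langle\hat\ell^t-\ell^t,h(\bar x^t)\rangle\le\bar D$.* The inequality $x/(1+x)\le\ln(1+x)$ gives $\mathbb E\,e^{\eta\sigma\hat\ell^t_i}\le1+\eta\sigma\ell^t_i\le e^{\eta\sigma\ell^t_i}$. Let $f^t\in\{0,1\}^k$ have at most $\sigma$ ones and be fixed before $a^t$ is drawn. Convexity then gives $\mathbb E\,e^{\eta\langle\hat\ell^t-\ell^t,f^t\rangle}\le1$.

For each $F\subseteq[n]$ with $|F|\le M$, form such a sequence by feeding $\mathsf{MB}$ its own predictions, flipped at the positions in $F$. Use $f^t=0$ from the first round in which the labeling is not realizable. Every $h$ coincides with one of these at most $(n+1)^M\le e^D$ sequences. Markov's inequality and a union bound prove (i).

*(ii) $\eta^2\sigma\sum_tS^t\le3\bar D$.* Since $\eta S^t\in[0,1]$ and $\mathbb ES^t\le k$, we have $\mathbb E\,e^{\eta S^t}\le e^{2\eta k}$. Markov's inequality gives $\eta\sum_tS^t\le2\eta kT+\ln(4/\delta)$. Now multiply by $\eta\sigma\le1$.

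*(iii) $\eta\sum_t\langle\ell^t,\mu^t-a^t\rangle\le\eta\sigma\sqrt{T\ln(4/\delta)}\le\bar D$.* This is the Azuma–Hoeffding inequality.

Substituting (i)–(iii) into (5) proves (4) for every $h$. The left side of (4) is affine in $\pi$, so the bound extends to $\Delta\mathcal H$. ∎

### 4.2 Simultaneous Accuracy and Fairness Guarantees

**Theorem 4.2.** *Suppose $\mathcal H$ contains a constant hypothesis, and fix $\epsilon\in(0,\alpha]$. Let $\bar D=D+\ln(4/\delta)$, with $D$ given by (1) for $n=2kT$. There is a learner for Algorithm 1, with running time $N^{1/r}\,\mathrm{poly}(kT,\log(1/\delta))$, for which both of the following hold with probability at least $1-\delta$.*

1. ***Accuracy:*** *the regret against $Q_{\alpha-\epsilon,\gamma}$ is at most $26k\sqrt{T\bar D}$.*
2. ***Fairness:*** *at most $50\sqrt{T\bar D}/(\alpha\epsilon)$ rounds have a violation.*

*Without panels, the first bound holds against $\Delta\mathcal H$, and no constant hypothesis is needed.*

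We use one property of panels, which is also the key step in the analysis of Bechavod and Roth (2022).

**Lemma 4.3.** *If $(x,x')$ is reported in round $t$ and $\pi\in Q_{\alpha-\epsilon,\gamma}$, then $\pi^t(x)-\pi^t(x')\ge\pi(x)-\pi(x')+\epsilon$.*

*Proof.* On this pair, at least $\gamma m$ auditors object to $\pi^t$ at level $\alpha$, and fewer than $\gamma m$ object to $\pi$ at level $\alpha-\epsilon$. Some auditor $i$ is therefore in the first group and not in the second. For that auditor,
$$\pi(x)-\pi(x')+\epsilon\le d^i(x,x')+\alpha<\pi^t(x)-\pi^t(x').\qquad∎$$

*Proof of Theorem 4.2.* Both bounds are trivial if $\bar D>T$, so assume otherwise. We use the loss encoding of Bechavod and Roth. Replace each individual $x$ by two contexts $(x,1)$ and $(x,0)$, and set $h(x,z)=\mathbf 1[h(x)=z]$. Both oracles translate directly, and $N$ and $M$ do not change. There are now $2k$ contexts per round, and $\sigma=k$.

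If $x$ has label $y$, give $(x,1)$ the loss $1-y$ and $(x,0)$ the loss $1/2$. One-sided feedback reveals the loss of every selected context. Twice this loss equals the classification error plus $1-y$. So differences in error are twice the differences in loss.

Apply Theorem 4.1, with $\eta=\sqrt{\bar D/(2k^2T)}$. Pass on a reported pair $(x,x')$ as $((x,1),(x',1))$. For $\pi\in Q_{\alpha-\epsilon,\gamma}$, Lemma 4.3 gives $\psi^t(\pi(\bar x^t))\ge0$. By (4), the regret is at most $18\bar D/\eta\le26k\sqrt{T\bar D}$.

Next, apply (4) to the constant hypothesis. Each round with a report contributes at least $\alpha\epsilon/4-\epsilon^2/32\ge\alpha\epsilon/5$ to the second sum. The first term is at least $-\eta kT\ge-\sqrt{T\bar D}$. So the number of reports is at most
$$\frac{5(9\bar D+\sqrt{T\bar D})}{\alpha\epsilon}\le\frac{50\sqrt{T\bar D}}{\alpha\epsilon}.\qquad∎$$

The Littlestone dimension $d$ is the least mistake bound achievable with unlimited computation (Littlestone, 1988). Sublinear regret is impossible unless $d$ is finite (Ben-David et al., 2009). This necessary condition is enough to dispense with both the separator set and the oracle $\mathsf{MB}$.

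**Corollary 4.4.** *Let $\mathcal H$ have Littlestone dimension $d<\infty$ and VC dimension $v\ge1$. With an ERM oracle alone, the guarantees of Theorem 4.2 hold with $D=2^{O(dv)}\log(2kT)$. The running time is a polynomial in $kT$ and $\log(1/\delta)$ that does not depend on $\mathcal H$.*

*Proof.* Kozachinskiy and Steifer (2024) give a deterministic learner that makes $O(256^d)$ mistakes, using only an oracle that returns a hypothesis consistent with a realizable sample. Each prediction takes time linear in the number of mistakes so far. Use this learner as $\mathsf{MB}$; our algorithm calls it only on realizable sequences. Take $r=\min\{v,n\}$ and $N=(n+1)^r$, so that $N^{1/r}=n+1$. ∎

## 5 A Matching Lower Bound

The lower bound holds with $k=1$, full feedback and no panels.

**Theorem 5.1.** *Let $b\ge2$ and $r,q,T\ge1$ be integers. Set*
$$T_0=b^r,\qquad C=192\,qrT_0^2,\qquad N_0=2T_0C^{r-1},\qquad L=\lceil\log_{4/3}(64qN_0)\rceil.$$
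*Consider any randomized learner that makes at most $q$ oracle calls. There are a class of at most $N_0$ hypotheses, an ERM oracle, an oracle $\mathsf{MB}$ with mistake bound $6rbL$, and a fixed sequence on which its expected regret is at least $\min\{T,\sqrt{TT_0}\}/200$.*

**High-level proof idea.** Each hypothesis is a concatenation of a few noisy copies of a hidden string. To predict the next bit, the learner needs a copy whose interval has not yet ended. Each such copy has many look-alikes, assembled from intervals that have ended, and these hide it from the ERM oracle. The mistake-bound learner uses a copy only after being shown $L$ of its bits, which are too many to guess.

### 5.1 The Construction

We draw the instance at random. Let $x_0,\dots,x_{T_0-1}$ be independent uniform points of $\mathcal X=[0,1]$, and let $y_0,\dots,y_{T_0-1}$ be independent uniform bits.

**Secrets.** For $1\le j\le r$, split $\{0,\dots,T_0-1\}$ into consecutive *level-$j$ intervals* of length $b^{r-j}$. For each level-$j$ interval $I$ and each $u\in[C]^{j-1}$, draw a *secret* $z_{I,u}\in\{0,1\}^I$. It is obtained from $(y_t)_{t\in I}$ by flipping each bit with probability $1/4$. All flips are independent.

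**Hypotheses.** The *decomposition* of $[0,t)$ is its partition into maximal intervals of this family. It has at most $r(b-1)$ parts, and their levels are nondecreasing from left to right. There is one hypothesis for each name
$$(t,c,\beta)\in\{0,\dots,T_0-1\}\times[C]^{r-1}\times\{0,1\}.$$
On each level-$j$ part $I$ of the decomposition of $[0,t)$, it labels the points $(x_s)_{s\in I}$ by $z_{I,(c_1,\dots,c_{j-1})}$. It equals $\beta$ at $x_t$, and $0$ everywhere else.

**Oracles.** $\mathsf{ERM}$ returns the maximizer with the lexicographically least name.

If $\mathsf{MB}$ is asked about a point in its input sequence, it repeats that point's first label. Otherwise it deletes repeated points from the sequence, and proceeds as follows. A sequence *unlocks* $z_{I,u}$ if it contains at least $L$ points $x_s$ with $s\in I$, and the first $L$ of them are labeled according to $z_{I,u}$. The *lazy version* of a hypothesis predicts as the hypothesis does on the parts whose secrets have been unlocked so far, and predicts $0$ elsewhere. The oracle runs Weighted Majority on the $N_0$ lazy versions.

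With factor $1/2$, Weighted Majority makes at most $3(m^*+\log_2N_0)$ mistakes when some expert makes at most $m^*$ (Littlestone and Warmuth, 1994). On distinct points labeled by $h$, the lazy version of $h$ errs at most $r(b-1)L+1\le rbL$ times. Since $\log_2N_0\le L$, the oracle $\mathsf{MB}$ has mistake bound $6rbL$.

**The sequence.** Let $\ell=\max\{1,\lfloor T/T_0\rfloor\}$ and $\Delta=1/(32\sqrt\ell)$. In *phase* $t=0,\dots,T_0-1$, the point $x_t$ is shown $\ell$ times. Its labels independently equal $y_t$ with probability $1/2+\Delta$. The sequence is cut off after $T$ rounds. Any leftover rounds show, with label $0$, a point on which all hypotheses vanish. Such rounds cannot decrease the regret, and we ignore them.

### 5.2 The Oracles Do Not Reveal the Current Bit

In phase $t$, call a secret *past* if its interval lies in $[0,t)$, and *live* if its interval contains $t$. Define the *ideal run* by changing both oracles in each phase $t$. The ideal $\mathsf{ERM}$ considers only names whose first coordinate is at most $t$. The ideal $\mathsf{MB}$ treats every secret that is not past as locked. The real and ideal runs use the same randomness.

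**Lemma 5.2.** *The two runs coincide with probability at least $31/32$.*

*Proof.* It suffices to bound the probability that some call made in the ideal run has a different real answer. Through phase $t$, the ideal run is independent of $x_{t+1},x_{t+2},\dots$. So almost surely its calls contain none of these points.

Let $\mathcal F_t$ consist of the learner's coins, all points $x_s$, all bits $y_s$, all labels, and the past secrets. It determines the ideal run through phase $t$. The flips of the live secrets are independent of $\mathcal F_t$.

*Calls to $\mathsf{MB}$.* The two answers can differ only if the input unlocks a live secret. There are $\sum_{j=1}^rC^{j-1}\le N_0$ live secrets. Given $\mathcal F_t$, the probability is therefore at most $N_0(3/4)^L\le1/(64q)$.

*Look-alikes.* Fix $t$ and $j<r$, and let $I$ be the level-$j$ interval containing $t$. For $u\in[C]^{j-1}$ and $c'\in[C]$, let $X_{u,c'}\in\{0,1\}^t$ be the labeling of $x_0,\dots,x_{t-1}$ by the hypothesis $(t,(u,c',1,\dots,1),0)$.

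The parts of $[0,t)$ to the left of $I$ have level at most $j$, so the labels there do not depend on $c'$. Let $X_u\in\{0,1\}^t$ have these same labels to the left of $I$, and follow $z_{I,u}$ on $I\cap[0,t)$.

Condition on $y$ and on the secrets of intervals to the left of $I$. The parts of $[0,t)$ inside $I$ have level greater than $j$, so distinct pairs $(u,c')$ use distinct secrets there. Hence the vectors $X_{u,c'}$ are independent, and each has the same conditional law $P_u$ as $X_u$. The law of $X_u$ given $\mathcal F_t$ is also $P_u$.

Let $\xi=1/(64qr)$. A set $\Omega\subseteq\{0,1\}^t$ with $\sum_uP_u(\Omega)>\xi$ misses all the $X_{u,c'}$ with probability
$$\prod_u(1-P_u(\Omega))^C\le e^{-C\xi}=e^{-3T_0^2}.$$
By Sauer's lemma, halfspaces cut out at most $(2^t+1)^{t+1}\le2^{T_0^2}$ subsets of $\{0,1\}^t$.

Let $G_t$ be the event that, for every $j<r$, every halfspace $\Omega$ that misses all the $X_{u,c'}$ has $\sum_uP_u(\Omega)\le\xi$. This event is determined by $\mathcal F_t$. The probability that some $G_t$ fails is at most $rT_02^{T_0^2}e^{-3T_0^2}\le1/64$.

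*Calls to $\mathsf{ERM}$.* Consider a call in phase $t$, and let $\lambda\in\mathbb R^t$ collect its total weights on $x_0,\dots,x_{t-1}$. The answers differ only if some $h=(t',c,\beta)$ with $t'>t$ is strictly better than every name with first coordinate at most $t$. Let $I$ be the part of the decomposition of $[0,t')$ that contains $t$, and let $j$ be its level. To the left of $I$, the decompositions of $[0,t)$ and $[0,t')$ agree.

If $j=r$, then $I=\{t\}$, and $h$ agrees with $(t,c,h(x_t))$ on $x_0,\dots,x_t$. So $h$ is not strictly better, and we must have $j<r$. Then $h$ labels $x_0,\dots,x_{t-1}$ by $X_u$, where $u=(c_1,\dots,c_{j-1})$. The look-alikes can match $h$ at $x_t$ through their free bit. Therefore $X_u$ lies in the halfspace
$$\Omega=\Big\{X:\langle\lambda,X\rangle>\max_{u',c'}\langle\lambda,X_{u',c'}\rangle\Big\}.$$
This halfspace is determined by $\mathcal F_t$ and $j$, and it misses every look-alike. On $G_t$, the conditional probability that it contains some $X_u$ is at most $\xi$. Summing over $j$ gives at most $1/(64q)$.

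The event that the $a$-th call occurs in phase $t$ is determined by $\mathcal F_t$. Summing over $t$ and over $a\le q$, the runs differ with probability at most $1/64+q/(64q)=1/32$. ∎

*Proof of Theorem 5.1.* Consider a prediction in phase $t$. In the ideal run, it depends on $y_t$ only through the earlier labels of that phase. The KL divergence between the two possible laws of one label is at most $16\Delta^2$. By Pinsker's inequality, the learner's views under $y_t=0$ and $y_t=1$ are within total variation distance $\sqrt{8\ell\Delta^2}\le1/8$.

So the ideal prediction equals $y_t$ with probability at most $9/16$. By Lemma 5.2, the real prediction equals $y_t$ with probability at most $5/8$. In contrast, the hypothesis $(T_0-1,(1,\dots,1),y_{T_0-1})$ equals $y_t$ at $x_t$ with probability at least $3/4$.

Both predictions are independent of the noise in the current label. A prediction of this kind that equals $y_t$ with probability $p$ errs with probability $1/2+\Delta-2\Delta p$. Each round of each phase thus contributes at least $\Delta/4$ to the expected regret.

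If $T<T_0$, the total is at least $T/128$. Otherwise $\ell\ge T/(2T_0)$, and the total is at least $T_0\sqrt\ell/128\ge\sqrt{TT_0}/200$. Some fixed instance attains this average. ∎

### 5.3 The Optimal Tradeoff

*Proof of Theorem 1.1.* For the upper bounds, use Theorem 4.2 with $k=1$, no panels and $\delta=1/T$. This gives running time $N^{1/r}\,\mathrm{poly}(T)$ and expected regret
$$O\Big(\sqrt{T(M+2)^r\log(TN)}\Big)\tag{6}$$
under one-sided feedback, and hence also under full feedback. The lower bounds use Theorem 5.1. There, $L\le L^*:=\lceil\log_{4/3}(64N^2)\rceil$ whenever $q,N_0\le N$.

*Part 1.* We have $1/r<\kappa<1/(r-1)$. For small enough $c$, the running time is at most $N^\kappa$. The upper bound follows from (6) and the trivial bound $T$.

For the lower bound, take
$$q=\lfloor N^\kappa\rfloor,\qquad b=\min\big\{\lfloor T^{1/r}\rfloor,\ \lfloor M/(6rL^*)\rfloor\big\}.$$
For large $N$ we have $b\ge2$ and $T_0\le T$. Since $\kappa(r-1)<1$, a small enough $c$ also gives $N_0\le2T(192rT^2N^\kappa)^{r-1}\le N$. The mistake bound is at most $M$, and the regret is at least
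$$\sqrt{Tb^r}/200\ge\min\{T,\sqrt{TM^r}\}/(\log N)^{O(r)}.$$

*Part 2.* Take logarithms in base $2$. Let $\rho=\sqrt{\log N/\log M}\ge1$ and $\Lambda=\sqrt{\log N\log M}$. With $r=\lceil\rho\rceil$, both $N^{1/r}$ and $(M+2)^r$ are $2^{O(\Lambda)}$. By (6), a horizon $T=2^{O(\Lambda)}$ suffices, and the running time is $2^{O(\Lambda)}$.

For the lower bound, take $b=\lfloor\sqrt M\rfloor$, $r=\lceil\rho/4\rceil$ and $q=T_0=b^r=2^{\Omega(\Lambda)}$. If $r=1$, then $N_0=2b\le N$. Otherwise $r\le\rho/2$. For large $N$ we have $C\le T_0^5$, so
$$\log N_0\le1+5r^2\log b\le1+\tfrac58\log N\le\log N.$$
The mistake bound is $O(\sqrt M\log^{3/2}N)$, which is at most $M$ because $M\ge\log^4N$. By Theorem 5.1, every learner with horizon $T\le q$ and at most $q$ calls has expected regret at least $T/200$ on some instance. ∎

## 6 Conclusion and Future Directions

Given an offline learner and a noiseless online learner, the running time of exponential weights can be reduced from $N$ to $N^{1/r}$ at regret about $\sqrt{TM^r}$, and this is optimal. With one individual per round, one-sided feedback does not change the tradeoff, and neither do panels of auditors at a fixed margin.

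Several questions remain. Our polynomial in $T$ has a large degree, partly because the pool is rebuilt in every round, and it would be useful to reduce it. The bounds in part 1 of Theorem 1.1 differ by powers of $\log N$, which matter when $M$ is very small. We have not tried to optimize the number of fairness violations. Finally, our lower bound concerns black-box access. Under standard cryptographic assumptions, is there an explicit class with polynomial-time ERM and polynomial-time mistake-bound learning, but no polynomial-time no-regret learner?

## A Omitted Details from Section 2

*Proof of Lemma 2.4.* Let $b=\lceil T^{1/(M+1)}\rceil+1$ and $\ell=M(b-1)$. Let $\mathcal X$ be the vertex set of the complete $b$-ary tree of depth $M$. Number its leaves $0,\dots,P$ from left to right, where $P=b^M-1$. Hypothesis $h_i$ is the indicator of the path to leaf $i$, without the root. Predicting $0$ on new points and repeating known labels gives mistake bound $M$. The ERM oracle returns the leftmost maximizer.

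Let $U_j$ consist of the left siblings of the vertices on the path to leaf $j$, so $|U_j|\le\ell$. Each $h_i$ with $i<j$ is positive on exactly one point of $U_j$. Each $h_i$ with $i\ge j$ vanishes on $U_j$.

The sequence has phases $j=1,\dots,P$. A round of phase $j$ shows each point of $U_j$ with probability $1/\ell$, and shows the root otherwise. The phase ends when $h_{j-1}$ is positive on the point shown. After the last phase, only the root is shown. All labels are $0$, so $h_P$ makes no errors.

At the start of a round of phase $j$, every $h_i$ with $i\ge j-1$ vanishes on all points seen so far. So the oracle has returned only hypotheses with $i\le j-1$. Any mixture of these errs with probability $1/\ell$, which is also the probability that the phase ends. The expected error therefore equals the expected number of completed phases. This is $\mathbb E\min\{X,P\}$, where $X$ is binomial with parameters $T$ and $1/\ell$.

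Let $\mu=T/\ell$. We have $P\ge T^{M/(M+1)}\ge\max\{1,\mu\}$, so $\mathbb EX^2\le\mu+\mu^2\le2\mu P$. Since $\min\{X,P\}\ge X-X^2/(4P)$, the expected error is at least $\mu/2\ge T^{M/(M+1)}/(4M)$. ∎
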